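\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MV}{\mathcal{MV}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Deep ReLU Networks with Weight Decay and a Sharpness Penalty\\ Satisfy the Neural Feature Ansatz}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The neural feature ansatz asserts that the Gram matrix of a trained network's first layer is proportional to a power, usually the square root, of the average outer product of the network's input gradients. It is well supported by experiments. For fully trained networks, however, it has been proved only in the linear case, and there are nonlinear counterexamples. We study networks that minimize the squared loss with weight decay and a sharpness penalty, the standard model of the implicit effect of stochastic gradient noise. We prove that for ReLU networks of any fixed depth $L\ge3$, the ansatz becomes exact as the effective input dimension grows. The exponent is $1/2$ at every depth and the constant of proportionality is explicit. For Gaussian inputs this holds for arbitrary covariance and arbitrary square-integrable labels. In that case the learned function and the first-layer Gram matrix are both determined by one convex problem, whose regularizer is the \emph{mixed variation} of Parkinson, Ongie and Willett. At depth two, or without the sharpness penalty, the two sides of the ansatz can be almost orthogonal.
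\end{abstract}

\section{Introduction}

A basic problem in the theory of feature learning is to describe the weights of a trained network in terms of the function it computes. Radhakrishnan et al.\ \cite{RBPB} proposed a simple answer. If $f$ is the trained network and $W_1$ is its first weight matrix, their \emph{neural feature ansatz} states that
\begin{equation}\label{eq:nfa}
W_1^\top W_1\ \propto\ C_f^{\alpha},\qquad C_f=\E\big[\nabla f(x)\nabla f(x)^\top\big],
\end{equation}
up to a small error, with $\alpha=1/2$ as the usual choice. The ansatz fits many trained networks and is the basis of the recursive feature machine algorithm. Existing theory does not account for it. The known proofs for fully trained networks require linear activations and give the exponent $1/L$ at depth $L$ \cite{RBD,TMC}, while for nonlinear networks \eqref{eq:nfa} can fail \cite{TMC,FACT}. This leaves the following question open: \textbf{When do nonlinear networks satisfy the ansatz, and why is the exponent $1/2$?}

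We answer this question for minimizers of the squared loss with two penalties. One is weight decay. The other is the sharpness $\E\|\nabla_\theta f_\theta(x)\|^2$, which stochastic gradient descent (SGD) penalizes implicitly when the labels are noisy. Let $\lambda$ and $\mu$ be their respective strengths, and let $D=1+\E\|x\|^2$. For large $D$ and a wide range of ratios $\mu/\lambda$, every near-minimizing ReLU network with at least two hidden layers satisfies
\[
W_1^\top W_1\ \approx\ \sqrt{\mu D/\lambda}\;C_f^{1/2}.
\]

The argument builds on Parkinson, Ongie and Willett \cite{POW}. They showed that linear layers at the input of a shallow ReLU network turn weight decay into a Schatten penalty. They then used H\"older's inequality to bound that penalty below by the mixed variation, a Schatten norm of $C_f^{1/2}$. In our setting the first layer's share of the penalty obeys a bound of the same kind, and \textbf{equality in this bound forces the neural feature ansatz.} In high dimension the first layer's share dominates. A deep network can nearly attain the bound by making its first ReLU layer act as a linear layer, so every minimizer must nearly attain it too.

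\paragraph{Contributions}
To our knowledge, these are the first proofs of \eqref{eq:nfa} for ordinary ReLU networks in which all layers are optimized, with no independence or alignment assumption on the learned weights. The results concern minimizers, not training trajectories. Specifically, this paper:
\begin{itemize}
\item Proves the ansatz, with a polynomial rate, for networks that represent a ReLU teacher on a general input distribution (Theorem~\ref{thm:teacher}).
\item Proves it for Gaussian inputs and arbitrary labels, and identifies the learned function and features through a convex problem that does not depend on depth or width (Theorem~\ref{thm:main}). Polynomially many samples suffice (Corollary~\ref{cor:sample}).
\item Bounds the error of the ansatz at every local minimizer when the first layer is linear (Proposition~\ref{prop:local}).
\item Shows that the second hidden layer and the sharpness penalty are both needed (Propositions~\ref{prop:shallow} and~\ref{prop:decay}).
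\end{itemize}

\subsection{Related work}

\paragraph{The neural feature ansatz}
In \cite{RBPB} the ansatz is verified in special cases, such as networks whose later layers are independent random matrices. For linear networks it follows from the balancedness of adjacent layers \cite{RBD,TMC}. Tansley et al.\ \cite{TMC} obtain the exponent $1/L$ and give nonlinear counterexamples. Beaglehole et al.\ \cite{BMA} relate the ansatz to an alignment between weights and backpropagated signals, which they analyze early in training. Boix-Adsera et al.\ \cite{FACT} replace the ansatz by an identity that holds at critical points under weight decay and involves the residuals. They also construct a quadratic network for which the two sides of \eqref{eq:nfa} are nearly uncorrelated.

\paragraph{Gradient noise and weight decay}
The idea that a balance between gradient noise and weight decay aligns weights with gradients is due to Ziyin et al.\ \cite{ZCGP}, who derive such relations under mean-field assumptions. Ziyin et al.\ \cite{ZXC} study essentially our objective and obtain exact balance equations from its symmetries. We use their equation for two consecutive linear maps in Proposition~\ref{prop:local}. A ReLU layer lacks this symmetry, so our main theorems do not follow from it. Gatmiry et al.\ \cite{GLCRMJ} relate sharpness to the nuclear norm in deep linear networks. Ma and Ying \cite{MY} observed that the first layer's weights and sharpness together control the input gradient.

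\paragraph{Mixed variation and multi-index models}
Mixed variation, and its use as a lower bound for a representation cost, come from \cite{POW}. That work treats weight decay alone and does not consider \eqref{eq:nfa}. Explicit derivative penalties for selecting variables or subspaces appear in \cite{RVMSV,FB}. Our reduction to few variables by the Poincar\'e inequality is the standard active subspace argument \cite{CDW,ZCPM}.

\subsection{Outline}
Section~\ref{sec:setup} defines the networks and the objective. Section~\ref{sec:mv} connects mixed variation to the ansatz. Section~\ref{sec:results} states the results, and Section~\ref{sec:discussion} discusses their scope. The remaining proofs are in the appendices.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\rho$ for the $L^2(\rho)$ norm and $[t]_+=\max\{t,0\}$. The space $H^1(\rho)$ consists of the functions $f$ with $f$ and $\nabla f$ in $L^2(\rho)$. The operator, Frobenius and nuclear norms are $\|\cdot\|_{op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Agreement in \eqref{eq:nfa} is commonly measured by $\cos(X,Y)=\Tr(X^\top Y)/(\|X\|_F\|Y\|_F)$.

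We use three standard inequalities, from \cite[Theorem X.1.1]{Bhatia}, \cite{PS} and \cite{AY} respectively. For positive semidefinite $X,Y$ and finite-rank operators $T_1,T_2$,
\begin{align}
\|X^{1/2}-Y^{1/2}\|_{op}^2&\le\|X-Y\|_{op},\label{eq:root}\\
\|X^{1/2}-Y^{1/2}\|_F^2&\le\|X-Y\|_*,\label{eq:ps}\\
\|(T_1^*T_1)^{1/2}-(T_2^*T_2)^{1/2}\|_F&\le\sqrt2\,\|T_1-T_2\|_F.\label{eq:ay}
\end{align}

\section{Problem Formulation}\label{sec:setup}

An $L$-layer ReLU network has parameters $\theta=(W_\ell,b_\ell)_{\ell=1}^L$ and computes
\[
h_0=x\in\R^d,\qquad z_\ell=W_\ell h_{\ell-1}+b_\ell,\qquad h_\ell=[z_\ell]_+,\qquad f_\theta(x)=z_L\in\R .
\]
Let $\Theta_L$ be the set of all such parameters, with arbitrary finite widths. The backpropagated signals are $\delta_L=1$ and $\delta_\ell=\diag(1_{z_\ell>0})W_{\ell+1}^\top\delta_{\ell+1}$. A Lipschitz function $u$ satisfies $\nabla[u]_+=1_{u>0}\nabla u$ almost everywhere, so
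\begin{equation}\label{eq:chain}
\nabla f_\theta(x)=W_1^\top\delta_1(x)\quad\text{for Lebesgue-almost every }x.
\end{equation}
Gradients of a network always mean those computed by backpropagation.

Unless stated otherwise, the input distribution $\rho$ has a density and is normalized so that $\E\,xx^\top\preceq I$. Put
\[
D=1+\E\|x\|^2,\qquad \omega(x)=\frac{1+\|x\|^2}{D},\qquad \zeta=\E|\omega(x)-1|.
\]
Thus $D$ is an effective dimension, and $\zeta$ measures the fluctuation of the input norm. The \emph{sharpness} of a network is
\[
S(\theta)=\E\|\nabla_\theta f_\theta(x)\|^2=\sum_{\ell=1}^L\E\big[(1+\|h_{\ell-1}\|^2)\|\delta_\ell\|^2\big].
\]
Given labels $y$, let $\cL(f)=\E(f(x)-y)^2$. We study the objective
\begin{equation}\label{eq:J}
\cJ(\theta)=\cL(f_\theta)+\lambda\sum_{\ell=1}^L\|W_\ell\|_F^2+\mu S(\theta),\qquad\lambda,\mu>0.
\end{equation}
As in \cite{POW}, weight decay is not applied to the biases.

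The term $\mu S$ is the implicit penalty of SGD near a minimizer of the loss when the labels carry independent noise \cite{BGVV,DML,LWA,SDBD}. There $\mu$ is proportional to the step size times the noise variance, divided by the batch size. Those results motivate \eqref{eq:J}, and none of our proofs uses them.

\subsection{Isolating the first layer}
Define
\[
\kappa=\sqrt{\mu D/\lambda},\qquad\gamma=\sqrt{\lambda\mu D}.
\]
Then $\cJ(\theta)=\cL(f_\theta)+2\gamma P(\theta)$, where $P=P_1+\dots+P_L$ and
\[
P_\ell(\theta)=\frac1{2\kappa}\|W_\ell\|_F^2+\frac{\kappa}{2D}\,\E\big[(1+\|h_{\ell-1}\|^2)\|\delta_\ell\|^2\big].
\]
The associated \emph{representation cost} is
\[
R_L(f)=\inf\{P(\theta):\ \theta\in\Theta_L,\ f_\theta=f\ \ \rho\text{-a.e.}\}.
\]
In the first layer, the input norm cancels the factor $1/D$:
\begin{equation}\label{eq:P1}
2P_1(\theta)=\kappa^{-1}\|W_1\|_F^2+\kappa\,\E\big[\omega\|\delta_1\|^2\big].
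\end{equation}
We will see that the other layers can be made cheap whenever
\[
\xi=\kappa^{-L/(L-1)}+\frac{\kappa^{L/(L-1)}}{D}
\]
is small. In terms of the original hyperparameters,
\begin{equation}\label{eq:window}
\xi\to0\quad\Longleftrightarrow\quad D^{-1}\ll\mu/\lambda\ll D^{1-2/L}.
\end{equation}
For $L\ge3$ this range contains every fixed ratio $\mu/\lambda$ as $D\to\infty$.

Three elementary facts will be used repeatedly. We always have $\xi\ge2/\sqrt D$. If $\xi\le1$, then $1\le\kappa\le D$. If $\rho=N(0,\Sigma)$ with $\Sigma\preceq I$, then $\zeta\le\sqrt{2\Tr\Sigma^2}/D\le\xi$.

\section{Mixed variation and the ansatz}\label{sec:mv}

\begin{definition}[Mixed variation, \cite{POW}]
The mixed variation of order one of $f\in H^1(\rho)$ is $\MV(f)=\Tr C_f^{1/2}$.
\end{definition}

Let $T_f:\R^d\to L^2(\rho)$ send $v$ to the directional derivative $v^\top\nabla f$. Then $C_f=T_f^*T_f$ and $\MV(f)=\|T_f\|_*$. Hence $\MV$ is a seminorm, and
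\begin{equation}\label{eq:equiv}
\|\nabla f\|_\rho=\|T_f\|_F\le\MV(f)\le\sqrt d\,\|\nabla f\|_\rho .
\end{equation}

By \eqref{eq:chain}, the matrix $C_{f_\theta}$ factors through $W_1$. H\"older's inequality then bounds its mixed variation, as in \cite{POW}. The following lemma describes the factorizations for which this bound is nearly tight.

\begin{lemma}\label{lem:key}
Let $W\in\R^{K\times d}$, let $B\in\R^{K\times K}$ be positive semidefinite, and put $C=W^\top BW$. Then
\[
\Delta:=\|W\|_F^2+\Tr B-2\Tr C^{1/2}\ge0
\qquad\text{and}\qquad
\|W^\top W-C^{1/2}\|_*\le\sqrt\Delta\,\|W\|_F .
\]
\end{lemma}
\begin{proof}
Take the polar decomposition $B^{1/2}W=OC^{1/2}$, where $O^\top O$ is the projection onto the range of $C$. Put $Y=B^{1/2}O$. Then $Y^\top W=C^{1/2}$ and $\|Y\|_F^2\le\Tr B$, so
\[
\|W-Y\|_F^2=\|W\|_F^2+\|Y\|_F^2-2\Tr C^{1/2}\le\Delta .
\]
Finally, $W^\top W-C^{1/2}=(W-Y)^\top W$ has nuclear norm at most $\|W-Y\|_F\|W\|_F$.
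\end{proof}

Suppose for a moment that $\omega\equiv1$, and take $W=\kappa^{-1/2}W_1$ and $B=\kappa\,\E\,\delta_1\delta_1^\top$. Then \eqref{eq:P1} reads $P_1(\theta)=\MV(f_\theta)+\Delta/2$. So a network whose penalty is close to its mixed variation satisfies the ansatz with exponent $1/2$. It remains to show that minimizers have this property.

\section{The features learned by minimizers}\label{sec:results}

\subsection{Networks that represent a teacher}
We begin with networks that fit a target exactly and have nearly minimal penalty. This is the formal limit of \eqref{eq:J} as $\lambda,\mu\to0$ at a fixed ratio.

\begin{definition}[Teachers]
For $L\ge3$ and $s\ge1$, let $\cT_L(s)$ be the set of functions $f(x)=g(U^\top x)$, where $U\in\R^{d\times r}$ has $r\le s$ orthonormal columns and $g$ is an $(L-1)$-layer ReLU network whose parameter vector has norm at most $s$.
\end{definition}

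Shallower teachers are included for a suitable $s$, since identity layers can be inserted after any hidden layer.

\begin{theorem}\label{thm:teacher}
Let $L\ge3$ and $s\ge1$. There is a constant $c=c(L,s)$ such that whenever $\xi+\zeta\le1$, every $f\in\cT_L(s)$ satisfies
\[
|R_L(f)-\MV(f)|\le c\,(\xi+\zeta)^{1/4}.
\]
Moreover, if $\theta\in\Theta_L$ satisfies $f_\theta=f$ $\rho$-a.e.\ and $P(\theta)\le R_L(f)+\eta$ with $0\le\eta\le1$, then
\[
\big\|\kappa^{-1}W_1^\top W_1-C_f^{1/2}\big\|_*\le c\,\big(\eta^{1/2}+(\xi+\zeta)^{1/8}\big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:teacher}. The constant does not depend on the dimension, the input distribution or the widths of the student. In particular, the inputs need not be Gaussian or whitened.

\subsection{Minimizers satisfy the ansatz for arbitrary labels}
For Gaussian inputs no teacher is needed. Consider the convex functional
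\[
\cE(f)=\cL(f)+2\gamma\,\MV(f),\qquad f\in H^1(\rho).
\]
It has a unique minimizer $f_\gamma$ (Lemma~\ref{lem:stable}).

\begin{theorem}\label{thm:main}
For every $L\ge3$, $\gamma>0$ and $\varepsilon>0$ there is $\eta=\eta(L,\gamma,\varepsilon)>0$ with the following property. Let $x\sim N(0,\Sigma)$ in any dimension, with $0\prec\Sigma\preceq I$, and let $y$ be any label with $\E y^2\le1$. Suppose that $\sqrt{\lambda\mu D}=\gamma$ and $\xi\le\eta$. Then every $\theta\in\Theta_L$ with $\cJ(\theta)\le\inf_{\Theta_L}\cJ+\eta$ satisfies
\begin{enumerate}
\item[(i)] $\big\|\kappa^{-1}W_1^\top W_1-C_{f_\theta}^{1/2}\big\|_*\le\varepsilon$;
\item[(ii)] $\|f_\theta-f_\gamma\|_\rho+\|\nabla f_\theta-\nabla f_\gamma\|_\rho\le\varepsilon$;
\item[(iii)] $\big\|\kappa^{-1}W_1^\top W_1-C_{f_\gamma}^{1/2}\big\|_F\le\varepsilon$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Part (i) is the ansatz. The Gaussian Poincar\'e inequality gives $\|C_{f_\theta}^{1/2}\|_F^2\ge\operatorname{Var}f_\theta$. So if $\operatorname{Var}f_\theta>\varepsilon^2$, then
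\[
\cos\big(W_1^\top W_1,\,C_{f_\theta}^{1/2}\big)\ge\sqrt{1-\varepsilon^2/\operatorname{Var}f_\theta}.
\]
Parts (ii) and (iii) say that minimizers of different depths and widths learn nearly the same function and the same normalized Gram matrix.

The next example shows that this matrix can have unequal nonzero eigenvalues, so no other exponent could replace $1/2$.

\begin{example}
Let $\Sigma=I$ and $H(t)=(t^2-1)/\sqrt2$. Take $y=\sum_jc_jH(x_j)$ with $c_j\ge0$ and $\sum_jc_j^2\le1$. For $f\in H^1(\rho)$, put $a_j=\E[f(x)H(x_j)]$. Integration by parts gives $\E[x_j\partial_jf]=\sqrt2\,a_j$. The functions $x_j$ are orthonormal, so $\MV(f)\ge\sqrt2\sum_j|a_j|$. Therefore
\[
\cE(f)\ge\sum_j\big((a_j-c_j)^2+2\sqrt2\,\gamma|a_j|\big),
\]
with equality for $f=\sum_ja_jH(x_j)$. Minimizing over each $a_j$ shows that the matrix in (iii) is
\[
C_{f_\gamma}^{1/2}=\sqrt2\,\diag\big([c_j-\sqrt2\,\gamma]_+\big).
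\]
\end{example}

The ansatz was originally stated with an average over the training set. That version holds too.

\begin{corollary}\label{cor:sample}
For every $L\ge3$, $\gamma>0$ and $\varepsilon>0$ there are $\eta,K_0,p>0$ with the following property. In the setting of Theorem~\ref{thm:main}, suppose that $|y|\le1$, and restrict all hidden widths to at most $K$, where $K\ge K_0$. Replace the expectations in $\cJ$ and $C_{f_\theta}$ by averages over $n\ge(dK)^p$ independent samples. Then, with probability at least $1-\varepsilon$, statements (i)--(iii) hold for every network within $\eta$ of the infimum of the empirical objective.
\end{corollary}

\subsection{Local minimizers with a linear layer}
If the first layer is linear by design, as in \cite{POW}, there is a bound that does not need global optimality.

\begin{prop}\label{prop:local}
Replace the first activation by the identity, so that $h_1=z_1$ and $\delta_1=W_2^\top\delta_2$. Let $\rho$ be any distribution on which $\|x\|$ is constant, such as a normalized finite training set. Then every local minimizer of $\cJ$ satisfies
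\[
\big\|\kappa^{-1}W_1^\top W_1-C_{f_\theta}^{1/2}\big\|_F^2\le2P_2(\theta)\,\big\|\kappa^{-1}W_1^\top W_1\big\|_{op}.
\]
\end{prop}

Thus the ansatz holds at any local minimizer at which the second layer carries little of the penalty. This proposition and the next two are proved in Appendix~\ref{app:props}.

\subsection{Separation from shallow networks and from weight decay alone}
Theorem~\ref{thm:teacher} fails for one hidden layer, whatever exponent and constant of proportionality are allowed.

\begin{prop}\label{prop:shallow}
Let $L=2$ and $\rho=N(0,I_d)$. For all $\alpha,\varepsilon>0$ there are a two-layer ReLU network $f$ of two coordinates and a number $\eta>0$ with the following property. If $\xi\le\eta$, then every $\theta\in\Theta_2$ with $f_\theta=f$ and $P(\theta)\le R_2(f)+\eta$ has $\cos(W_1^\top W_1,C_f^\alpha)\le\varepsilon$.
\end{prop}

The range \eqref{eq:window} for $L=2$ lies inside the range for $L=3$. So with the same data and hyperparameters, one additional ReLU layer can move the cosine from nearly zero to nearly one. Depth does not have this effect when $\mu=0$.

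\begin{prop}\label{prop:decay}
For all $\alpha,\varepsilon>0$ there are a two-layer ReLU network $f$ and Gaussian input distributions with arbitrarily large $D$ such that the following holds at every depth. Any network that represents $f$ can be replaced by one that represents $f$, has the same value of $\sum_\ell\|W_\ell\|_F^2$, and has $\cos(W_1^\top W_1,C_f^\alpha)\le\varepsilon$.
\end{prop}

In particular, this applies to networks of minimal or nearly minimal norm.

\section{Discussion, Limitations, and Future Directions}\label{sec:discussion}

Our results explain why the exponent $1/2$ does not depend on depth. The input gradient is the product of $W_1^\top$ and $\delta_1$. Weight decay charges for the first factor and sharpness charges for the second, so a minimizer splits the gradient evenly between them, however many layers produce $\delta_1$. The results also predict the constant $\sqrt{\mu D/\lambda}$. We have not tested this prediction experimentally.

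There is also a connection to recursive feature machines. We have
\[
2\MV(f)=\inf_{M\succ0}\big(\Tr M+\E[\nabla f^\top M^{-1}\nabla f]\big),
\]
with optimum $M=C_f^{1/2}$ when $C_f$ is invertible. Alternating minimization of $\cE$ over $f$ and $M$ is therefore the square-root form of the iteration in \cite{RBPB}, with a gradient penalty in place of the kernel norm. For linear models this correspondence is due to \cite{RBD}.

Several questions remain open. We do not prove that SGD reaches a near-minimizer of \eqref{eq:J}. We treat only the first layer, while \cite{RBPB} proposes the ansatz for every layer. Corollary~\ref{cor:sample} requires more samples than parameters. The exponents in Theorem~\ref{thm:teacher} are small and Theorem~\ref{thm:main} gives no explicit rate, so neither predicts the correlation at practical sizes. Finally, high correlations are also observed in shallow networks and without weight decay, and our mechanism does not explain those cases.

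\appendix

\section{Proof of Theorem~\ref{thm:teacher}}\label{app:teacher}

In this appendix $c$ denotes constants that depend only on $L$ and $s$. Write $f(x)=g(u)$ with $u=U^\top x$. Then $\E\,uu^\top\preceq I_r$. The gradient and all backpropagated signals of $g$ have norm at most $c$, and its hidden activations have second moment at most $c$. Define
\[
G=\E\big[\omega(x)\,\nabla g(u)\nabla g(u)^\top\big].
\]
Then $\|G\|_{op}\le c$ and $\|UGU^\top-C_f\|_{op}\le c\zeta$. The ranges of $UGU^\top$ and $C_f$ lie in the range of $U$, so \eqref{eq:root} gives
\begin{equation}\label{eq:weight}
\|UG^{1/2}U^\top-C_f^{1/2}\|_*\le c\sqrt\zeta .
\end{equation}

\subsection{Simulating a linear layer}
The identity $t=[t]_+-[-t]_+$ doubles the squared weights, which is too costly here. We shift the kink into the tail of the distribution instead. The second unit is then rarely active and can be given a small incoming weight.

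\begin{lemma}\label{lem:build}
If $\xi+\zeta\le1$, there is $\theta_0\in\Theta_L$ with $f_{\theta_0}=f$ on $\R^d$ and
\[
P(\theta_0)\le\Tr G^{1/2}+c\,(\xi+\zeta)^{1/4}.
\]
Its first hidden layer has width $2r$, and its other hidden layers have the widths of those of $g$.
\end{lemma}
\begin{proof}
Put $\tau=(\xi+\zeta)^{1/4}\le1$, $\beta=\tau^{-3/2}$, $A=(G^{1/2}+\tau I)^{1/2}$ and $v=Au$. Then
\[
\|A\|_F^2=\Tr G^{1/2}+r\tau,\qquad\|A^{-1}\|_{op}^2\le\tau^{-1},\qquad\Tr(A^{-2}G)\le\Tr G^{1/2}.
\]
Let the first hidden layer consist of
\[
h^+=[v+\beta\mathbf 1]_+,\qquad h^-=[-\sqrt\tau\,(v+\beta\mathbf 1)]_+ .
\]
We have $u=A^{-1}(h^+-\tau^{-1/2}h^--\beta\mathbf 1)$ identically. Merging this affine map into the first layer of $g$ gives an $L$-layer network that computes $f$.

This network has $\|W_1\|_F^2=(1+\tau)\|A\|_F^2\le\Tr G^{1/2}+c\tau$. A unit of $h^-$ is active only if $\|v\|>\beta$, so
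\[
\|\delta_1\|^2\le\|A^{-1}\nabla g(u)\|^2+c\,\tau^{-2}\,1_{\|v\|>\beta}.
\]
Markov's inequality gives $\E[\omega1_{\|v\|>\beta}]\le\zeta+\|A\|_F^2/\beta^2\le c\tau^3$. Hence $\E[\omega\|\delta_1\|^2]\le\Tr G^{1/2}+c\tau$. We also have $\|W_2\|_F^2\le c\tau^{-2}$ and $\E\|h_1\|^2\le c\tau^{-3}$. All other weight matrices, hidden activations and backpropagated signals are those of $g$.

Now let $t=\kappa^{-1/(2(L-1))}\le1$. Multiply $W_1$ by $\sqrt\kappa$, every other $W_\ell$ by $t$, and each $b_\ell$ by $\sqrt\kappa\,t^{\ell-1}$. This multiplies $z_\ell$ by $\sqrt\kappa\,t^{\ell-1}$ and $\delta_\ell$ by $t^{L-\ell}$. Since $\sqrt\kappa\,t^{L-1}=1$, the resulting network $\theta_0$ still computes $f$, and \eqref{eq:P1} gives
\[
P_1(\theta_0)\le\Tr G^{1/2}+c\tau .
\]
For $\ell\ge2$, the rescaling multiplies $\|h_{\ell-1}\|^2\|\delta_\ell\|^2$ by $\kappa t^{2(L-2)}=t^{-2}$ and does not increase $\|\delta_\ell\|^2$. Therefore
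\[
\sum_{\ell\ge2}P_\ell(\theta_0)\le c\tau^{-3}\Big(\frac{t^2}{\kappa}+\frac{\kappa}{Dt^2}\Big)=c\tau^{-3}\xi\le c\tau .\qedhere
\]
\end{proof}

\subsection{Completing the proof}
Suppose that $f_\theta=f$ $\rho$-a.e. Two Lipschitz functions have equal gradients almost everywhere on the set where they agree. Since $\rho$ has a density, \eqref{eq:chain} gives $W_1^\top\delta_1=U\nabla g(u)$ $\rho$-a.e.

Apply Lemma~\ref{lem:key} with $W=\kappa^{-1/2}W_1$ and $B=\kappa\,\E[\omega\,\delta_1\delta_1^\top]$. Then $W^\top BW=UGU^\top$, so
\[
P(\theta)\ge P_1(\theta)=\Tr G^{1/2}+\Delta/2 .
\]
With Lemma~\ref{lem:build}, this gives $0\le R_L(f)-\Tr G^{1/2}\le c(\xi+\zeta)^{1/4}$. The first claim follows from \eqref{eq:weight}.

If $P(\theta)\le R_L(f)+\eta$, the same bounds give $\Delta\le2\eta+c(\xi+\zeta)^{1/4}$ and $\|W\|_F^2\le2P(\theta)\le c$. The second claim follows from Lemma~\ref{lem:key} and \eqref{eq:weight}.\qed

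\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:sample}}\label{app:main}

After a rotation we may assume that $\Sigma=\diag(\sigma_1^2,\dots,\sigma_d^2)$ with $0<\sigma_i\le1$.

\subsection{Hermite truncation}
For an integer $k\ge1$, let $I_k=\{i:\sigma_i^2\ge1/k\}$, and let $Q_k$ be the coordinate projection of $\R^d$ onto $I_k$. Let $\Pi_k$ be the orthogonal projection of $L^2(\rho)$ onto the polynomials of degree at most $k$ in $(x_i)_{i\in I_k}$. Let $\Pi_k'$ be the projection onto those of degree at most $k-1$ in the same variables.

\begin{lemma}\label{lem:trunc}
Every $f\in H^1(\rho)$ satisfies
\[
\|f-\Pi_kf\|_\rho\le\frac{\MV(f)}{\sqrt k},\qquad
\|\nabla\Pi_kf\|_\rho\le k\|f\|_\rho,\qquad
T_{\Pi_kf}=\Pi_k'T_fQ_k .
\]
In particular, $\MV(\Pi_kf)\le\MV(f)$.
\end{lemma}
\begin{proof}
Expand $f=\sum_\nu f_\nu H_\nu$ in the orthonormal product Hermite basis of $L^2(\rho)$. We have $\partial_iH_\nu=\sigma_i^{-1}\sqrt{\nu_i}\,H_{\nu-e_i}$. This gives the third claim, and also
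\[
\|\nabla f\|_\rho^2=\sum_\nu f_\nu^2\sum_i\nu_i\sigma_i^{-2}.
\]
The inner sum exceeds $k$ for every index that $\Pi_k$ removes, and it is at most $k^2$ for every index that $\Pi_k$ keeps. With \eqref{eq:equiv}, this proves the first two claims.
\end{proof}

\subsection{Approximation by teachers}

\begin{lemma}\label{lem:approx}
For all $L\ge3$ and $M,\varepsilon>0$ there is $s=s(L,M,\varepsilon)$, independent of $d$ and $\Sigma$, with the following property. If $\|f\|_\rho\le M$ and $\MV(f)\le M$, then some $f_0\in\cT_L(s)$ with hidden widths at most $s$ satisfies
\[
\|f_0-f\|_\rho\le\varepsilon,\qquad\MV(f_0)\le\MV(f)+\varepsilon .
\]
\end{lemma}
\begin{proof}
Choose $k$ with $M/\sqrt k\le\varepsilon/3$, and put $f_1=\Pi_kf$. By Lemma~\ref{lem:trunc}, $\|f-f_1\|_\rho\le\varepsilon/3$ and $\MV(f_1)\le\MV(f)$. If $I_k$ is empty, then $f_1$ is constant and we take $f_0=f_1$.

\emph{Reduction to $k$ variables.} Write $f_1(x)=F(w)$, where $w=(x_i/\sigma_i)_{i\in I_k}$ is standard Gaussian. Let $\tilde C=\E[\nabla F\nabla F^\top]$ have eigenvalues $a_1^2\ge a_2^2\ge\cdots$, with $a_j\ge0$. Since $\sigma_i\le1$, we have $\sum_ja_j\le\MV(f_1)\le M$.

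Let the columns of $O$ be the top $r=\min\{k,|I_k|\}$ eigenvectors of $\tilde C$, and put $f_2=\E[F(w)\mid O^\top w]$. The Gaussian Poincar\'e inequality in the remaining directions gives
\[
\|f_1-f_2\|_\rho^2\le\sum_{j>k}a_j^2\le M^2/k\le(\varepsilon/3)^2 .
\]
The gradient of $f_2$ with respect to $w$ is $OO^\top\E[\nabla F\mid O^\top w]$. By Jensen's inequality, its second moment matrix is at most $OO^\top\tilde COO^\top\preceq\tilde C$. Returning to the variable $x$ preserves this order. Hence $C_{f_2}\preceq C_{f_1}$ and $\MV(f_2)\le\MV(f)$.

\emph{Reduction to finitely many networks.} We can write $f_2(x)=q(V^\top x)$, where $V^\top x\sim N(0,I_r)$ and $\|V\|_{op}\le\sqrt k$. Here $q$ is a polynomial of degree at most $k$ with Gaussian $L^2$ norm at most $M$. For each $r\le k$, these polynomials form a compact subset of $H^1(N(0,I_r))$.

Every polynomial is a finite sum of univariate polynomials of linear forms. A univariate polynomial is the Gaussian $H^1$ limit of its piecewise linear interpolants on fine grids in long intervals, extended by constants. So every polynomial is an $H^1$ limit of two-layer ReLU networks. By compactness there is a finite family of such networks, depending only on $M$ and $\varepsilon$, that contains a network $g$ within $\varepsilon/(3k)$ of $q$ in $H^1$.

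Put $f_0(x)=g(V^\top x)$. Then $\|f_0-f_2\|_\rho\le\varepsilon/3$. Since $T_{f_0-f_2}$ has rank at most $r$,
\[
\MV(f_0-f_2)\le\sqrt r\,\|V\|_{op}\,\frac{\varepsilon}{3k}\le\varepsilon .
\]
Finally, write $V=UR$ with $U^\top U=I_r$ and $\|R\|_{op}\le\sqrt k$. Absorb $R^\top$ into the first layer of $g$ and insert $L-3$ identity layers. This shows that $f_0\in\cT_L(s)$ for some $s=s(L,M,\varepsilon)$, with the required widths.
\end{proof}

\subsection{Stability of the convex problem}

\begin{lemma}\label{lem:stable}
The functional $\cE$ has a unique minimizer $f_\gamma$, and $\cE(f_\gamma)\le1$. If $\cE(f)\le\cE(f_\gamma)+\eta$ with $0<\eta\le1$, then
\[
\|f-f_\gamma\|_\rho\le\sqrt\eta,\qquad\|\nabla f-\nabla f_\gamma\|_\rho\le c_\gamma\,\eta^{1/10},
\]
where $c_\gamma$ depends only on $\gamma$.
\end{lemma}
\begin{proof}
By \eqref{eq:equiv}, $\cE$ is continuous and coercive on $H^1(\rho)$. Also, $\cE(f)-\|f\|_\rho^2$ is convex. So there is a unique minimizer, and $\cE(f)\ge\cE(f_\gamma)+\|f-f_\gamma\|_\rho^2$. Moreover, $\cE(f_\gamma)\le\cE(0)\le1$.

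For the gradient bound, note that $\cL(f)\le2$ and $\MV(f)\le1/\gamma$. Lemma~\ref{lem:trunc} therefore gives $\cL(\Pi_kf)\le\cL(f)+c_\gamma k^{-1/2}$. Since $\cE(\Pi_kf)\ge\cE(f)-\eta$, it follows that
\[
\MV(f)-\MV(\Pi_kf)\le c_\gamma(\eta+k^{-1/2}).
\]
Let $a_j$ and $a_j'$ be the ordered singular values of $T_f$ and $\Pi_k'T_fQ_k$, so that $a_j'\le a_j\le1/\gamma$. The map $T\mapsto\Pi_k'TQ_k$ is an orthogonal projection for the Frobenius inner product. Hence
\[
\|\nabla f-\nabla\Pi_kf\|_\rho^2=\sum_j\big(a_j^2-(a_j')^2\big)\le\frac2\gamma\sum_j(a_j-a_j')\le c_\gamma(\eta+k^{-1/2}).
\]
The same bound holds for $f_\gamma$. Lemma~\ref{lem:trunc} also gives $\|\nabla\Pi_k(f-f_\gamma)\|_\rho\le k\sqrt\eta$. Take $k=\lceil\eta^{-2/5}\rceil$ and use the triangle inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Step 1: a sufficient condition.} We show that there is $\eta_1=\eta_1(L,\gamma,\varepsilon)\in(0,1]$ such that (i)--(iii) hold whenever
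\begin{equation}\label{eq:suff}
\xi\le\eta_1,\qquad\lambda\sum_\ell\|W_\ell\|_F^2\le2,\qquad\cL(f_\theta)+2\gamma P_1(\theta)\le\cE(f_\gamma)+\eta_1 .
\end{equation}
Write $o(1)$ for quantities that tend to zero with $\eta_1$, at a rate depending only on $L$ and $\gamma$. Recall that $D\ge4/\eta_1^2$ and $\kappa\le D$.

Since $\lambda=\gamma/\kappa$, every layer has $\|W_\ell\|_F^2\le2D/\gamma$. Thus $\|\delta_1\|^2\le(2D/\gamma)^{L-1}$ everywhere. By \cite[Lemma 1]{LM},
\[
\Pr\big(\|x\|^2\le\Tr\Sigma-2\sqrt{t\Tr\Sigma^2}\big)\le e^{-t}\qquad(t>0).
\]
As $\Tr\Sigma^2\le D$, this gives $\Pr(\omega<1-D^{-1/4})\le e^{-\sqrt D/4}$. Therefore
\[
\kappa\,\E[\omega\|\delta_1\|^2]\ge(1-D^{-1/4})\,\kappa\,\E\|\delta_1\|^2-D\,(2D/\gamma)^{L-1}e^{-\sqrt D/4}.
\]
The left side is at most $2P_1(\theta)\le2/\gamma$. It follows that $\kappa\,\E\|\delta_1\|^2\le\kappa\,\E[\omega\|\delta_1\|^2]+o(1)$.

Apply Lemma~\ref{lem:key} with $W=\kappa^{-1/2}W_1$ and $B=\kappa\,\E\,\delta_1\delta_1^\top$, so that $W^\top BW=C_{f_\theta}$. We obtain $2\MV(f_\theta)+\Delta\le2P_1(\theta)+o(1)$. By \eqref{eq:suff},
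\[
\big(\cE(f_\theta)-\cE(f_\gamma)\big)+\gamma\Delta\le o(1).
\]
Both terms on the left are nonnegative, so each is $o(1)$. Since $\|W\|_F^2\le2/\gamma$, Lemma~\ref{lem:key} shows that the error in (i) is $o(1)$. Lemma~\ref{lem:stable} does the same for (ii). By \eqref{eq:ay},
\[
\|C_{f_\theta}^{1/2}-C_{f_\gamma}^{1/2}\|_F\le\s\!\!\!\phantom{}\sqrt2\,\|\nabla f_\theta-\nabla f_\gamma\|_\rho ,
\]
so the error in (iii) is also $o(1)$. Fix $\eta_1$ so that all three errors are at most $\varepsilon$.

\emph{Step 2: a comparison network.} From $\cE(f_\gamma)\le1$ we get $\|f_\gamma\|_\rho\le2$ and $\MV(f_\gamma)\le1/(2\gamma)$. Lemma~\ref{lem:approx} gives $s=s(L,\gamma,\varepsilon)$ and $f_0\in\cT_L(s)$ with $\cE(f_0)\le\cE(f_\gamma)+\eta_1/8$.

Since $\zeta\le\xi$, Lemma~\ref{lem:build} and \eqref{eq:weight} give a network $\theta_0$ of width at most $2s$ that computes $f_0$ and has $P(\theta_0)\le\MV(f_0)+c(L,s)\,\xi^{1/4}$. If $\xi$ is small enough in terms of $L$, $\gamma$ and $\varepsilon$, then
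\begin{equation}\label{eq:comp}
\cJ(\theta_0)\le\cE(f_\gamma)+\eta_1/4 .
\end{equation}
Choose $\eta\le\eta_1/4$ so that $\xi\le\eta$ implies \eqref{eq:comp}. Every $\theta$ with $\cJ(\theta)\le\inf\cJ+\eta$ then has $\cJ(\theta)\le\cE(f_\gamma)+\eta_1/2\le2$, and so satisfies \eqref{eq:suff}.\qed

\subsection{Proof of Corollary~\ref{cor:sample}}
Take $\eta_1$, $s$ and $\theta_0$ from the preceding proof, applied with $\varepsilon/2$, and let $K_0=2s$. Write $\widehat{\cJ}$ for the empirical objective. Since $d+1\ge D\ge4/\xi^2$, decreasing $\eta$ forces $d$ to be as large as we wish. Below, $c$ denotes constants that depend only on $L$.

By its construction, $\theta_0$ has parameters bounded by $d^c$. So the integrand of $\cJ(\theta_0)$ has variance at most $d^c$. For large $p$, Chebyshev's inequality and \eqref{eq:comp} show that with probability at least $1-\varepsilon/3$, every empirical near-minimizer satisfies
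\begin{equation}\label{eq:emp}
\widehat{\cJ}(\theta)\le\cE(f_\gamma)+3\eta_1/4\le2 .
\end{equation}
In particular $\lambda\sum_\ell\|W_\ell\|_F^2\le2$, so $\|\delta_1\|$ and $\|\nabla f_\theta\|$ are at most $d^c$ everywhere.

Gaussian concentration gives $\Pr(\|x\|>d)\le e^{-2d}$. By Markov's inequality, with probability at least $1-\varepsilon/3$ the fraction of samples with $\|x_i\|>d$ is at most $e^{-d}$. By \eqref{eq:emp}, some sample with $\|x_i\|\le d$ then has $|f_\theta(x_i)|\le3$. Hence $|f_\theta(0)|\le d^c$.

Consider all networks of width at most $K$ with $\lambda\sum_\ell\|W_\ell\|_F^2\le2$ and $|f_\theta(0)|\le d^c$. Form the class of functions
\[
(f_\theta(x)-y)^2,\qquad\gamma\kappa\,\omega\|\delta_1\|^2,\qquad\partial_if_\theta\,\partial_jf_\theta\quad(1\le i,j\le d),
\]
each multiplied by $1_{\|x\|\le d}$. These functions are bounded by $d^c$. They are computed from at most $(dK)^c$ parameters by at most $(dK)^c$ arithmetic operations and comparisons.

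A class of sets decided by $t$ such operations from $m$ real parameters has VC dimension $O(mt)$ \cite{GJ}. So the subgraphs of our class have VC dimension $v\le(dK)^c$. The expected maximal deviation between empirical and true means over the class is therefore $O(d^c\sqrt{v/n})$ \cite[Theorems 2.6.7 and 2.14.1]{VW}. For large $p$, the maximal deviation is at most $d^{-5}$ with probability at least $1-\varepsilon/3$.

The region $\|x\|>d$ contributes at most $d^ce^{-d}$ to each true mean and to each entry of the empirical matrix $\widehat C_{f_\theta}$. Its contribution to $\widehat{\cJ}$ is nonnegative. Thus \eqref{eq:emp} implies \eqref{eq:suff} for large $d$, and (i)--(iii) hold with error $\varepsilon/2$ for the population matrix $C_{f_\theta}$. Finally, $\|\widehat C_{f_\theta}-C_{f_\theta}\|_{op}\le d^{-3}$, so \eqref{eq:root} gives
\[
\|\widehat C_{f_\theta}^{1/2}-C_{f_\theta}^{1/2}\|_*\le d^{-1/2}\le\varepsilon/2 .
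\]
This completes the proof.\qed

\section{Proofs of Propositions~\ref{prop:local}, \ref{prop:shallow} and~\ref{prop:decay}}\label{app:props}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
For invertible $M$, the substitution $(W_1,b_1,W_2)\mapsto(MW_1,Mb_1,W_2M^{-1})$ sends $h_1$ to $Mh_1$ and $\delta_1$ to $M^{-\top}\delta_1$. It leaves all later activations and backpropagated signals unchanged. Here $\omega\equiv1$. Put $W=\kappa^{-1/2}W_1$ and $B=\kappa\,\E\,\delta_1\delta_1^\top$. Setting the derivative of $\cJ$ at $M=I$ to zero gives the balance equation of \cite{ZXC}:
\[
WW^\top-B=\kappa^{-1}W_2^\top W_2-\frac\kappa D\,\E\big[\|\delta_2\|^2h_1h_1^\top\big].
\]
The right side is a difference of positive semidefinite matrices whose traces sum to at most $2P_2(\theta)$. Multiplying by $W^\top$ on the left and $W$ on the right gives
\[
\|(W^\top W)^2-C_{f_\theta}\|_*\le2P_2(\theta)\|W\|_{op}^2 .
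\]
Now apply \eqref{eq:ps}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:shallow}]
For an integer $m\ge1$, let
\[
f(x)=[x_1]_++\frac1{\sqrt m}\sum_{j=1}^m(-1)^j[x_2-j/m]_+=\sum_{j=0}^mc_j[u_j^\top x-t_j]_+ ,
\]
where $u_j\in\{e_1,e_2\}$ and $0\le t_j\le1$. Put $\pi_j=\Pr(u_j^\top x>t_j)\in[1/9,1/2]$. We first show that for fixed $m$, uniformly over the networks in the statement,
\begin{equation}\label{eq:limit}
\Big\|\kappa^{-1}W_1^\top W_1-\sum_{j=0}^m|c_j|\sqrt{\pi_j}\,u_ju_j^\top\Big\|_*\longrightarrow0\qquad\text{as }\eta\to0 .
\end{equation}

Let unit $i$ of $\theta$ have incoming weights $w_i$ and outgoing weight $a_i$. Let $J_j$ be the set of units whose kink is the hyperplane $u_j^\top x=t_j$. Put $n_j=\kappa^{-1}\sum_{i\in J_j}\|w_i\|^2$, and let $n_*$ be the corresponding sum over all remaining units.

Comparing the jumps of the normal derivatives of $f_\theta$ and $f$ at a generic point of the $j$th hyperplane gives $\sum_{i\in J_j}a_i\|w_i\|=c_j$. By the Cauchy--Schwarz inequality, $\kappa\sum_{i\in J_j}a_i^2\ge c_j^2/n_j$. Each side of the hyperplane has $\omega$-weighted probability at least $\pi_j-\zeta$, which is positive for small $\eta$. So \eqref{eq:P1} gives
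\[
2P(\theta)\ge n_*+\sum_j\Big(n_j+\frac{\nu_j^2}{n_j}\Big)=n_*+\sum_j\Big(2\nu_j+\frac{(n_j-\nu_j)^2}{n_j}\Big),\qquad\nu_j=|c_j|\sqrt{\pi_j-\zeta}.
\]
On the other hand, rescale the $j$th unit of $f$ itself to have $\|w_j\|^2=\kappa|c_j|\sqrt{\pi_j}$. The resulting network has $P_1=\sum_j|c_j|\sqrt{\pi_j}+O_m(\zeta)$ and $P_2=O_m(\kappa^{-2}+\kappa^2/D)=O_m(\xi)$. Since $\zeta\le\xi\le\eta$, near-optimality forces $n_*\to0$ and $n_j\to|c_j|\sqrt{\pi_j}$. This proves \eqref{eq:limit}.

The limit in \eqref{eq:limit} is $2^{-1/2}e_1e_1^\top+\nu e_2e_2^\top$ with $\nu\ge\sqrt m/3$. After normalization it tends to $e_2e_2^\top$ as $m\to\infty$. The alternating signs give $|\partial_2f|\le m^{-1/2}$. So $C_f$, which is supported on the first two coordinates, tends to $\frac12e_1e_1^\top$, and $C_f^\alpha$ tends to $2^{-\alpha}e_1e_1^\top$. Choose $m$ large and then $\eta$ small.
\end{proof}

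\begin{proof}[Proof of Proposition~\ref{prop:decay}]
Fix an integer $r\ge4/\varepsilon^2$, and let $f(x)=\sum_{j\le r}[x_j-1]_+$. Let the coordinates of $x$ be independent centered Gaussians, with variance $\tau$ for $2\le j\le r$ and variance $1$ otherwise. Then $D\to\infty$ as $d\to\infty$.

The matrix $C_f$ is supported on the first $r$ coordinates. As $\tau\to0$, it tends to a positive multiple of $e_1e_1^\top$. Fix $\tau>0$ so that $C_f^\alpha/\|C_f^\alpha\|_F$ is within $\varepsilon/2$ of $e_1e_1^\top$ in Frobenius norm.

Since $\rho$ has full support, a network that represents $f$ equals $f$ everywhere. Its matrix $N=W_1^\top W_1$ has $N_{jj}\le\|N\|_F/\sqrt r$ for some $j\le r$. Swap columns $1$ and $j$ of $W_1$. By the symmetry of $f$, this preserves the function, and it preserves all weight norms. The new network has
\[
\cos(W_1^\top W_1,C_f^\alpha)\le r^{-1/2}+\varepsilon/2\le\varepsilon .\qedhere
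\]
\end{proof}

\end{document}
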